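# A Short Approximation Proof for a Corrected RMES Algorithm for Mobile Charging and Energy Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the JOIN-ME problem, a vehicle with energy budget $C_{\max}$ and unit travel cost $\alpha$ charges $n$ sensors that can share energy. The sensors and the base station lie in a $d\times d$ square. Liu et al. state that their RMES algorithm has approximation ratio $\frac18(1-1/e)\approx0.079$ when $C_{\max}>2\sqrt2\,\alpha nd$. We show that this is false for the algorithm as printed, which has no constant ratio. We then make three changes: sharing is incremental, each new tour is compared with a plain insertion, and the output is compared with the best single choice. Under the same budget condition, a short direct argument gives ratio $1/6$ for JOIN-ME with its discrete charging levels. It gives $1/11$ against continuous charging whenever one unit of charge for every sensor is affordable, which the original discretization argument also presupposes. The proof uses no theorem on submodular maximization and does not relax the budget.**

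***Index Terms*—Mobile Charging, Energy Sharing, Greedy Algorithm, Approximation Algorithm**

## I. Introduction

A Wireless Charging Vehicle (WCV) keeps a sensor network running by travelling to sensors and recharging them. Travel and charging draw on the same battery. If sensors can pass energy to one another, the WCV may charge a few of them and let the network distribute the energy at some loss.

Liu et al. [1] formalize this trade-off as the JOIN-ME problem and propose the greedy algorithm RMES. Their main result [1, Theorem 2] is a ratio of $\frac18(1-1/e)$ under a lower bound on the budget. Their argument has four parts: submodularity of the sharing utility, a bicriteria theorem for routing constraints [2], a factor $1/2$ for discretization, and a factor $1/2$ for greedy sharing.

That theorem cannot be proved as it stands. The printed sharing rule is not submodular, and the printed algorithm can stop arbitrarily far from the optimum. We therefore correct the algorithm, keeping its choices, its selection rule and its deletion rules, and prove a better ratio for the result, which we call RMES⁺.

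The proof rests on one observation. The budget condition says exactly that $n$ worst-case detours cost less than one budget. Each sensor can thus be assigned a fixed cost that covers both its optimal charge and a detour to it. After that, routing plays no further role, and one averaging argument finishes the proof.

This paper contributes the following.

- Under the budget condition of [1], with the base station in the sensing region, RMES⁺ has ratio $1/6$ for JOIN-ME. It has ratio $1/11$ against continuous charging if one unit for every sensor is affordable (Theorem 1). Both constants exceed $\frac18(1-1/e)$.
- The printed RMES has no constant ratio under these same conditions, however fine the discretization (Theorem 2).
- Two small examples show that neither the single-choice comparison nor the extra condition for continuous charging can simply be dropped.

## II. Charging Model and Problem Formulation

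### A. Charging Model Description

We use the model of [1]. Sensors $s_1,\dots,s_n$ lie in a $d\times d$ square, which we take to contain the base station. Sensor $s_i$ has demand $e_i>0$ and charging efficiency $\eta_i>0$.

a) **WCV charging:** The WCV delivers $x_i\in[0,E_{\max}]$ to $s_i$. It follows a closed tour of Euclidean length $L$ through the base station and all sensors with $x_i>0$. Its cost is
$$C=\alpha L+\sum_i x_i/\eta_i .$$

b) **Energy sharing:** A link of length $\ell$ has efficiency $\max\{1-p\ell,0\}$, and efficiencies multiply along paths. Let $\eta_{ij}$, written $\eta_{ij}^{\max}$ in [1], be the best efficiency of a path from $s_i$ to $s_j$, or $0$ if there is none. Then
$$\eta_{ii}=1,\qquad \eta_{ij}\ge\eta_{ik}\eta_{kj}. \tag{1}$$
If $s_i$ sends $x_{ij}\ge0$ to $s_j$ for $i\ne j$, then $s_j$ is left with
$$\hat e_j=x_j+\sum_{i\ne j}\eta_{ij}x_{ij}-\sum_{k\ne j}x_{jk}.$$

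### B. Problem Formulation

A *schedule* consists of charges, transfers and a tour. It is *feasible* if $C\le C_{\max}$ and every $\hat e_j\ge0$. Its utility is
$$U=\sum_j u_j,\qquad u_j=\min\{\hat e_j/e_j,1\}.$$
Given a positive integer $n_T$, put $e_{\min}=E_{\max}/n_T$. A schedule is *discrete* if $x_i=T_ie_{\min}$ with integer levels $T_i$.

**Definition 1** (JOIN-ME problem)**.** *Find a feasible discrete schedule of maximum utility.*

Let $\mathrm{OPT}$ be this maximum, and let $\mathrm{OPT}_c$ be the maximum over all feasible schedules. The budget condition of [1, Theorem 2], where the budget is written $B$, is
$$C_{\max}>2\sqrt2\,\alpha nd. \tag{2}$$

The *unit schedule* gives $e_{\min}$ to every sensor along a shortest tour. The proof of [1, Lemma 2] takes it to be feasible. We assume this only when comparing with $\mathrm{OPT}_c$. Under (2) it holds for all sufficiently large $n_T$, since the tour costs at most $\sqrt2\,\alpha(n+1)d<C_{\max}$.

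## III. RMES⁺ Algorithm

### A. Energy Sharing Strategy

One unit of energy at $s_i$ is worth $w_{ij}=\eta_{ij}/e_j$ to $s_j$ until $s_j$ is full. Algorithm 1 spends newly delivered energy where it is worth most. Energy assigned to $j=i$ stays at $s_i$.

> **Algorithm 1: Share$(i,z)$**
>
> **Input:** The current schedule and new energy $z$ at $s_i$.
>
> 1. For each $j$ with $w_{ij}>0$, in nonincreasing order of $w_{ij}$:
>    - assign $y=\min\{z,(1-u_j)/w_{ij}\}$ from $s_i$ to $s_j$;
>    - set $u_j\leftarrow u_j+w_{ij}y$ and $z\leftarrow z-y$.
> 2. Leave any remainder at $s_i$.

This is the first change to RMES. Earlier transfers are kept, whereas [1, Algorithm 1] recomputes all transfers by a different rule, recalled in Section V.

### B. Energy Allocation Strategy

A *choice* $(i,t)$ with $t>T_i$ raises $T_i$ to $t$ and calls Share$(i,(t-T_i)e_{\min})$. Let $\Delta U$ and $\Delta C$ be the resulting changes in utility and cost.

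The new tour may come from any TSP routine. As the second change, we also consider the current tour, with $s_i$ inserted if it is new, and keep the shorter of the two. For an exact routine this makes no difference. An insertion adds at most twice the diagonal of the square, so
$$\Delta C\le te_{\min}/\eta_i+2\sqrt2\,\alpha d. \tag{3}$$

> **Algorithm 2: RMES⁺**
>
> 1. Start from the empty schedule. List all $(i,t)$ with $1\le i\le n$ and $1\le t\le n_T$.
> 2. Repeat:
>    - **Rule 1:** delete each listed choice with $\Delta U=0$ or $C+\Delta C>C_{\max}$.
>    - If the list is empty, go to Step 3.
>    - Apply a listed choice $(i,t)$ maximizing $\Delta U/\Delta C$, read as $+\infty$ if $\Delta C\le0$.
>    - **Rule 2:** delete all $(i,t')$ with $t'\le t$.
> 3. Return the best among the current schedule and the feasible schedules obtained by applying one choice to the empty schedule.

Step 3 is the third change. The output is feasible and discrete. As in [1], there are $O(n^2n_T^2)$ evaluations of choices.

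## IV. Theoretical Analysis

Let $A$ be the utility returned by RMES⁺. A *state* is the schedule at the start of an iteration of Step 2. The symbols $x_i,T_i,u_j,U,C$ refer to the state under discussion. Every state has $U\le A$.

### A. Analysis for Energy Sharing Strategy Property

Let $g_i(z)$ be the utility that Share$(i,z)$ would add to the state. Algorithm 1 is the greedy rule for a fractional knapsack. It is optimal because moving energy to an unfilled sensor with a higher rate never lowers the gain. Thus
$$g_i(z)=\max\Big\{\sum_j\min\{1-u_j,\,w_{ij}y_j\}\;:\;y\ge0,\ \sum_jy_j\le z\Big\}. \tag{4}$$
Rates are used in nonincreasing order. Hence $g_i$ is nondecreasing and concave, with $g_i(0)=0$ and slope at most
$$\pi_i=\max\{w_{ij}:u_j<1\}\qquad(\max\emptyset=0).$$
The $u_j$ only grow, so by (4) the value $g_i(z)$ never increases during the run.

### B. Analysis for Charging Discretization

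Fix any feasible schedule for comparison, with charges $x_i^*$ and utility $U^*$. Define
$$t_i=\lceil x_i^*/e_{\min}\rceil\le n_T,\qquad b_i=t_ie_{\min}/\eta_i+2\sqrt2\,\alpha d,\qquad G_i=g_i\big((t_i-T_i)^+e_{\min}\big),$$
where $v^+=\max\{v,0\}$. The number $b_i>0$ is fixed, and $G_i$ never increases during the run. Whenever $t_i>T_i$, the choice $(i,t_i)$ has $\Delta U=G_i$ and, by (3), $\Delta C\le b_i$.

**Lemma 1.** *Assume (2). In every state,*
$$\sum_ib_i\le\kappa C_{\max}\qquad\text{and}\qquad G_i\le(\kappa-1)A\ \text{ for all } i.$$
*Here one may take $\kappa=2$ if the comparison schedule is discrete, and $\kappa=3$ if the unit schedule is feasible.*

*Proof:* Let $g_i^0$ be $g_i$ in the empty state, so that $G_i\le g_i^0(t_ie_{\min})$. If some feasible schedule gives $s_i$ at least $te_{\min}$, then delivering only $te_{\min}$ to $s_i$ is also feasible, by the triangle inequality. Step 3 then ensures $g_i^0(te_{\min})\le A$.

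In the discrete case $t_ie_{\min}=x_i^*$, so $G_i\le A$. The charging terms of the $b_i$ sum to at most $C_{\max}$, and by (2) so do the travel terms.

In the second case, rounding up adds at most $\sum_ie_{\min}/\eta_i\le C_{\max}$ to that sum. If $t_i=0$ then $G_i=0$. Otherwise $(t_i-1)e_{\min}\le x_i^*$, and concavity gives $G_i\le g_i^0((t_i-1)e_{\min})+g_i^0(e_{\min})\le2A$. ■

### C. Analysis for Energy Sharing Strategy Gap

**Lemma 2.** *In every state, $U^*\le2U+\sum_iG_i$.*

*Proof:* We first remove relays from the comparison schedule. Among the transfer vectors that lower none of its residual energies, take one minimizing $\sum x_{ij}$. It uses no pair of efficiency zero. Suppose that $x_{ik}$ and $x_{kj}$ are both positive. Reduce them by $\varepsilon$ and $\varepsilon\eta_{ik}$ respectively, and send $\varepsilon$ directly from $s_i$ to $s_j$, or keep it at $s_i$ if $i=j$. By (1) no residual energy falls, while the sum does, a contradiction.

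So no sensor both receives and sends. Each charge therefore splits as $x_i^*=\sum_jy_{ij}$ with $y_{ij}\ge0$, where $y_{ii}$ is kept and $y_{ij}$ is sent to $s_j$. By (4),
$$U^*\le\sum_j\min\Big\{1,\sum_iw_{ij}y_{ij}\Big\}\le\sum_j\Big(u_j+\sum_i\min\{1-u_j,w_{ij}y_{ij}\}\Big)\le U+\sum_ig_i(x_i^*).$$
Since $x_i^*\le(t_i-T_i)^+e_{\min}+x_i$, the slope bound gives $g_i(x_i^*)\le G_i+\pi_ix_i$.

If $\pi_i>0$, a sensor attaining $\pi_i$ is still unfilled. Every unit delivered to $s_i$ so far was therefore spent at a rate of at least $\pi_i$. Summing over $i$ gives $\sum_i\pi_ix_i\le U$. ■

### D. Approximation Ratio Analysis

**Theorem 1.** *In the model of Section II, if $C_{\max}>2\sqrt2\,\alpha nd$, then RMES⁺ returns a feasible schedule of utility $A\ge\mathrm{OPT}/6$. If the unit schedule is also feasible, then $A\ge\mathrm{OPT}_c/11$.*

*Proof:* It suffices to show $U^*\le(2+\kappa^2)A$, with $\kappa$ as in Lemma 1. Put
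$$\rho=\frac{U^*-2A}{\kappa C_{\max}},$$
and assume $\rho>0$, since otherwise we are done. By Lemmas 1 and 2, every state satisfies $\sum_iG_i\ge\rho\sum_ib_i$. So every state has an index $i$ with $G_i\ge\rho b_i>0$, and hence with $t_i>T_i$. Call such a choice $(i,t_i)$ *good* in that state. Its ratio $\Delta U/\Delta C$ is at least $\rho$.

Consider the first iteration in which some good choice $(i,t_i)$ is missing from the list after Rule 1. There is one, because the list ends up empty. Each earlier iteration had a good choice available, so it applied a choice with $\Delta U\ge\rho\,\Delta C$. Thus $\rho C\le U\le A$ in all states up to and including the present one.

The missing choice was not deleted by Rule 2, since $t_i>T_i$. It was not deleted for zero gain, since $G_i$ is still positive. So it was deleted for exceeding the budget, in one of those states, whose cost $C$ satisfied $C+b_i>C_{\max}$. With the present value of $G_i$, Lemma 1 gives
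$$\frac{U^*-2A}{\kappa}=\rho C_{\max}<\rho C+\rho b_i\le A+G_i\le\kappa A.\qquad■$$

## V. Counterexamples

This section explains why Theorem 1 differs from the statement in [1]. Nothing here is used in its proof.

### A. The Printed Algorithm

The printed RMES runs Steps 1 and 2 of Algorithm 2 without the tour comparison. (Line 9 of [1, Algorithm 2] has the budget test reversed. We follow Rule 1 in the accompanying text, since otherwise every affordable choice is deleted at once.)

It evaluates each charging vector from scratch. Starting from $\hat e_i=x_i$, it scans the pairs with $k_{ij}=\eta_{ij}e_i/e_j>1$ in nonincreasing order of $k_{ij}$. For each pair, $s_i$ sends energy until it is empty or $s_j$ is full.

**Theorem 2.** *For every $n\ge4$ and $n_T\ge1$, there is an instance satisfying (2), with a feasible unit schedule, on which the printed RMES obtains at most $\frac6{n+4}\mathrm{OPT}$. This ratio is below $\frac18(1-1/e)$ for $n\ge72$.*

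*Proof:* Take $d=2$, $\alpha=1$, $p=2/3$, $E_{\max}=3$ and $C_{\max}=10n$. Put the base station at the center of the square, and link all pairs of the following sensors.

| Sensor | Position | Demand | Charging efficiency |
|---|---|---|---|
| $r$ | center | $1$ | $1/4$ |
| $q$ | center | $2$ | $1$ |
| $a_1,\dots,a_{n-2}$ | distance $1$ from the center | $9$ | $1$ |

Condition (2) holds. Charging every sensor fully, in any order, costs at most $2(n+1)+3(n-1)+12\le10n$. Hence the unit schedule is feasible and $\mathrm{OPT}\ge2+(n-2)/3=(n+4)/3$.

The pairs scanned are $(a_k,r)$, then $(q,r)$, then $(a_k,q)$, with values $3$, $2$ and $3/2$. Let
$$f(v)=\min\{v,\,(v+1)/2,\,2\}.$$
Charging only $q$, by $x$, gives utility $f(x)$. If one $a_k$ also receives $z\le3$, it sends all of it to $r$, and the utility is $f(x+z/3)$. If instead $r$ receives $z$, the utility is $f(x+\min\{z,1\})$.

While $x<3$, the choices at $q$ therefore have ratio at least $1/2$, and all other choices have ratio at most $1/3$. So RMES charges only $q$ until $x=3$. At that point $f$ has reached its maximum of $2$, and Rule 1 deletes every remaining choice. The output has utility $2$. ■

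This instance also refutes the submodularity asserted in [1, Lemma 1]. With full charges, $a_2$ adds $0$ to $\{q\}$ but adds $1/3$ to $\{q,a_1\}$.

Our second and third changes leave the output utility at $2$, so the sharing rule itself must change. Removing the test $k_{ij}>1$ is not enough either: if only the links into $r$ are kept, the same run occurs without that test.

### B. The Single-Choice Comparison

Place two unlinked sensors at the base station, with $(e_1,\eta_1)=(M/2,1)$ and $(e_2,\eta_2)=(1,1/M)$ for some $M\ge5$. Let $\alpha=d=e_{\min}=1$, $n_T=2$ and $C_{\max}=M+1$. Then (2) holds and the unit schedule is feasible.

Step 2 raises $s_1$ to level $2$ and can then no longer afford $s_2$. It obtains $4/M$, while $\mathrm{OPT}\ge1$. So Step 3 cannot be omitted.

### C. The Unit Schedule

Place $n$ unlinked sensors at the base station, with $e_i=\eta_i=1$. Let $\alpha d=1/3$, $n_T=1$ and $C_{\max}=E_{\max}=n$. Then (2) holds, but $\mathrm{OPT}=1$ and $\mathrm{OPT}_c=n$. Under (2) alone, no algorithm with discrete output has a constant ratio against $\mathrm{OPT}_c$.

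## VI. Related Work

The model, the greedy loop and condition (2) are due to Liu et al. [1]. So is the idea of paying for rounding with the unit schedule. The prose of their Section III-A also mentions processing the charged sensors in sequence, which is closer to our Algorithm 1 than their pseudocode is. We know of no other proof or correction of their theorem.

Combining a ratio greedy with a single item, and analyzing the first item that does not fit, goes back to Wolsey [3] and to Khuller, Moss and Naor [4]. Baliga, Xie and Byju [5] recently determined the exact ratio of that method for monotone submodular objectives with additive costs. Zhang and Vorobeychik [2] extend the method to routing costs with a bicriteria guarantee, and Qian et al. [6] extend it to more general objectives. These results concern a fixed set function, whereas the utility in RMES⁺ depends on the order of the choices.

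Two other standard ideas appear in our proof. The bound $\sum_i\pi_ix_i\le U$ is the charging argument behind the factor $1/2$ for greedy allocation [7], [8]. Comparing all steps with one density threshold follows Badanidiyuru and Vondrák [9], although here the threshold appears only in the analysis. What we add is the fixed cost $b_i$, which lets these arguments run together under (2), and the counterexamples.

## VII. Conclusion

The $\frac18(1-1/e)$ guarantee fails for RMES as printed. Under the same budget condition, the corrected algorithm RMES⁺ achieves $1/6$ for JOIN-ME, and $1/11$ against continuous charging when the unit schedule is feasible. The proof consists of two elementary lemmas and one averaging step. We do not claim that the constants are tight, and we prove no guarantee for a heuristic TSP routine used without the insertion comparison.
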